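# Single-Stage Multi-Class Probability Estimation with Regret Ratio 4 + ε and O(log log n) Regression Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the conditional probability of one label among $n$ is often reduced to squared-loss regression. Output codes multiply the regression regret by $4$ and call the regressor $\Theta(n)$ times. Trees call it $\log n$ times and multiply the regret by $\log^2 n$. Langford (COLT 2010) asked whether a constant factor is compatible with $O(\log n)$ time. We show that the optimal factor can be approached in that time, with exponentially fewer calls than a tree and without adaptive training. For every $\varepsilon>0$, we give a randomized single-stage reduction with regret ratio $4+\varepsilon$ and running time $O(\log n)$ that makes $O(\log\log n)$ calls in expectation, whatever the regressor. The constant $4$ cannot be lowered, and deterministic reductions with constant ratio need $\Omega(\log n)$ calls. The construction rests on a device from score-based abstention, an additional label of known mass.

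## 1 Introduction

Language models, recommender systems and advertising systems assign probabilities to labels from very large sets. A common approach is to reduce this task to scalar regression. Two quantities then matter. The first is the computation per example, including the number of evaluations of the regressor. The second is the *regret ratio*, the factor by which the reduction can amplify the regressor's excess loss. Must one be sacrificed for the other?

Probabilistic error-correcting output codes (PECOC; Langford and Beygelzimer, 2005) have ratio $4$ and use $\Theta(n)$ calls. The conditional probability tree of Beygelzimer et al. (2009a) uses $\log n$ calls and has ratio $\log^2 n$. The same authors interpolate between the two with $k$-ary trees, which have ratio $4(\log_k n)^2(1-1/k)^2$ and cost $O(k\log_k n)$. Along that curve, a constant ratio costs $n^{\Omega(1)}$. Langford (2010) posed the open problem of achieving a universal constant ratio with $O(\log n)$ computation.

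For classification, error-correcting tournaments meet the analogous requirements (Beygelzimer et al., 2009b). They train in many stages, each depending on the predictors learned before it. Such adaptivity hinders parallel training and lets errors compound (Beygelzimer et al., 2015). We therefore ask for more than Langford did: a single training stage, the best constant, and fewer than $\log n$ calls.

Our starting point is the analysis of score-based abstention by Mao, Mohri and Zhong (2023), which builds on Mozannar and Sontag (2020) and Cao et al. (2022). There, abstention is an extra label $n+1$ whose mass is a known constant, and every example also trains that label. We use such a label as a unit of measurement. One comparison between a set of labels and the extra label reveals the absolute probability of the set, for which a tree must multiply conditional probabilities along a whole path. The comparison is very accurate for light sets, and we express the probability of any label, up to one coarse term, through $O(\log\log n)$ sets that are usually light.

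Section 2 defines the model. Section 3 presents the reduction, Section 4 the lower bounds, and Section 5 the consequences for learning from a sample. The contributions are:

- A randomized single-stage reduction with ratio $4+\varepsilon$ and time $O(\log n)$, which answers Langford's question affirmatively. The guarantee holds for each input and each label separately, with no additive term.
- A decoder that makes $O(\log\log n)$ calls in expectation, even if the regressor is adversarial.
- Proofs that the constant $4$ is optimal and that $o(\log n)$ calls require randomization.

## 2 Preliminary

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$ with $|\mathcal Y|=n\ge4$, and let $p(x,y)=\mathcal D(Y=y\mid X=x)$. Logarithms are in base $2$.

**Reductions to Regression.** A reduction consists of an encoder and a decoder. The encoder turns $(x,y)$ into one or more regression examples $((x,a),t)$, where $a$ belongs to a finite index set and $t\in[0,1]$. Choosing one of them uniformly defines the induced distribution $\mathcal D'$. The reduction is *single-stage* if the encoder never consults the regressor. It is *multi-stage* if the indices are ordered and the examples for each index depend on the regressor only at earlier indices.

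Write $\mu(x,a)=\mathbb E[t\mid x,a]$. For a regressor $h$ with values in $[0,1]$, the conditional regret and the regret are

$$r_h(x)=\mathbb E_{\mathcal D'}\big[(h(x,a)-\mu(x,a))^2\mid x\big],\qquad \operatorname{reg}(h)=\mathbb E_x[r_h(x)].$$

The decoder receives $(x,y)$, calls $h(x,\cdot)$, and returns $\hat p(x,y)\in[0,1]$. The reduction has *ratio* $C$ if, for all $\mathcal D$ and $h$,

$$\mathbb E\big[(\hat p(x,y)-p(x,y))^2\big]\le C\operatorname{reg}(h).$$

The expectation is over $(x,y)\sim\mathcal D$ and the decoder's coins. Thus the variance of a randomized decoder counts as error, and at zero regret the decoder must be exact with probability one.

**Cost Model.** As in Beygelzimer et al. (2009b), a call takes unit time. So do arithmetic on regressor values, drawing a random integer, and the usual operations on $O(\log n)$-bit words, including parity. Our indices occupy $O(\log n)$ words and are passed by reference. Copying the index at every call would add a factor $O(\log\log n)$ to the decoding time.

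**Minimizability Gaps.** Let $\mathcal E(h)$ be the expected squared loss under $\mathcal D'$, and $\mathcal E^*(\mathcal H)$ its infimum over a hypothesis set $\mathcal H$. The minimizability gap is

$$\mathcal M(\mathcal H)=\mathcal E^*(\mathcal H)-\mathbb E_{x,a}\Big[\inf_{h\in\mathcal H}\mathbb E\big[(h(x,a)-t)^2\mid x,a\big]\Big].$$

Call $\mathcal H$ *complete* if $\{h(x,a):h\in\mathcal H\}=[0,1]$ for all $(x,a)$. In that case $\operatorname{reg}(h)=\mathcal E(h)-\mathcal E^*(\mathcal H)+\mathcal M(\mathcal H)$.

## 3 Single-stage score-based reduction

The reduction has three parameters that depend only on $\varepsilon$: a small rational $\kappa>0$ and large integers $N$ and $b$. They are fixed in Appendix B.4.

### 3.1 Surrogate Regression Problem

Let $L=\max\{\lceil\log n\rceil,b\}$, and identify the labels with distinct vectors of $\mathbb F_2^L$. Unused vectors have probability zero. Let $M$ be a uniformly random upper triangular $L\times L$ matrix over $\mathbb F_2$ with unit diagonal. We write $M_k$ for its $k$th row and $M_{\le j}$ for its first $j$ rows.

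There are two kinds of *set index* of depth $j\le L$. Each contains a string $s\in\mathbb F_2^j$ and names a set $S(a)$.

- A *cell* $a=(M_{\le j},s)$ names $S(a)=\{z:M_{\le j}z=s\}$.
- For $1\le i<j$, a *shell* $a=(i,M_{\le j},s)$ names $S(a)=\{z:M_{\le i}z=s_{\le i},\ M_{\le j}z\ne s\}$.

The *type* of a cell is $j$, and that of a shell is $(i,j)$, so there are $j$ types of depth $j$. Let $u(a)=|S(a)|/2^L$. This is $2^{-j}$ for a cell and $2^{-i}-2^{-j}$ for a shell.

**Encoder.** Given $(x,y)$, draw $M$ and select each type of depth $j$ with probability $\kappa/j^3$. These probabilities sum to at most $2\kappa$. If a type is selected, replace $y$ by the extra label $n+1$ with probability $1/2$, and emit one example of that type:

- For the label $y$, choose $s$ uniformly subject to $y\in S(a)$, and use the target $1$.
- For the label $n+1$, choose $s$ uniformly, and use the target $0$.

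If no type is selected, draw a uniformly random table $f:\mathbb F_2^b\to\{0,1\}$. Emit the *base index* $(M_{\le b},f)$ with the target $f(M_{\le b}y)$.

On set indices, the resulting loss has the score-based form $\ell(h,x,y)+\ell(h,x,n+1)$. The extra label makes each set compete with the known mass $u(a)$: if $S(a)$ has conditional probability $P$, then $\mu(x,a)=P/(P+u(a))$. We therefore define the regressor's *claim* about $S(a)$ as

$$\hat P(a)=\min\Big\{1,\ \frac{u(a)\,h(x,a)}{1-h(x,a)}\Big\},$$

with $\hat P(a)=1$ when $h(x,a)=1$. A claim costs one call.

### 3.2 Decoding with Abstention

The decoder performs $N$ independent runs. A run draws $M$, a table $f$, and a uniform $\sigma\in\mathbb F_2^L$. Put

$$B_j=\{z:M_{\le j}z=M_{\le j}y\},\qquad a_{i,j}=(i,\,M_{\le j},\,M_{\le j}y).$$

Then $B_L=\{y\}$ and $S(a_{i,j})=B_i\setminus B_j$. Starting from $i=b$, cut $[b,L]$ into consecutive *levels* $(i,j)$ with $j=\min\{L,\lfloor 33i/32\rfloor\}$. There are $O(\log L)$ levels, and

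$$p(x,y)=p(x,B_b)-\sum_{\text{levels }(i,j)}p(x,B_i\setminus B_j).\tag{1}$$

Let $f^1$ and $f^0$ be the table $f$ with its entry at $M_{\le b}y$ set to $1$ and to $0$. The values of $\mu$ at the two corresponding base indices differ by exactly $p(x,B_b)$. Taking $b=L$ would thus give a two-call reduction, but its tables would have at least $n$ bits. The shells allow $b$ to remain constant.

A shell at level $(i,j)$ has expected mass at most $2^{-i}$, and small claims about it are reliable. Large claims are the difficulty. They cannot always be believed, because a regressor can inflate the shells around $y$ at almost no regret. They cannot always be discarded, because some are true and the decoder must be exact at zero regret. The decoder therefore audits them.

The audit uses descriptions of sets that conceal their relation to $y$. For $l\le L$, let $M^l$ have rows $M_k+\sigma_kM_l$ for $k<l$, followed by the row $M_l$. Define

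$$s^l=M^ly+(\sigma_1,\dots,\sigma_{l-1},1),\qquad g^l_k=(M^l_{\le k},\,s^l_{\le k})\quad(1\le k\le l).$$

The cells $g^l_1,\dots,g^l_l$ name a decreasing chain of sets that ends at $B_{l-1}\setminus B_l$. Let $\bar g^l_k$ be $g^l_k$ with the last bit of its string flipped.

**Audit of level $(i,j)$.** Let $K=96\lceil\log j\rceil$.

1. Bisect the interval $[i,j]$ repeatedly, each time keeping the half $[i',j']$ with the larger claim $\hat P(a_{i',j'})$. This ends at an interval $[l-1,l]$.
2. Call a depth $k\le l$ *dense* if $\hat P(g^l_k)>2^{K-15k/16}$. If $l$ is not dense, fail. Otherwise, since no $k\le K$ is dense, binary search among the depths congruent to $l$ modulo $K$ finds $k\ge1$ such that $k$ is not dense and $k+K\le l$ is dense.
3. With the convention $0/0=1/2$, pass if and only if
$$\Pi_{l,k}:=\prod_{q=k+1}^{k+K}\frac{\hat P(g^l_q)}{\hat P(g^l_q)+\hat P(\bar g^l_q)}\ \ge\ 2^{-1-15K/16}.$$

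**One run.** Set $V=h(x,(M_{\le b},f^1))-h(x,(M_{\le b},f^0))$, and visit the levels in order. At level $(i,j)$, perform the audit if $\hat P(a_{i,j})>2^{-7i/8}$. If it is performed and fails, *abstain* from this and all later corrections and return $V$. Otherwise subtract $\hat P(a_{i,j})$ from $V$ and continue. Return $V$ after the last level.

**Output.** Discard the $512$ largest and the $512$ smallest of the $N$ returned values. Output the mean of the others, clipped to $[0,1]$.

### 3.3 Regret and $\mathcal H$-Consistency Guarantees

**Theorem 1 (Regret ratio and cost).** *For every $\varepsilon\in(0,1]$, there are $\kappa,N,b$ such that, for all $n$, all distributions, all regressors $h$ and all $(x,y)$,*

$$\mathbb E\big[(\hat p(x,y)-p(x,y))^2\big]\le(4+\varepsilon)\,r_h(x),$$

*where the expectation is over the decoder's coins. The encoder is single-stage and emits one example. The encoder and the decoder run in worst-case time $O_\varepsilon(\log n)$. The decoder makes $O_\varepsilon(\log\log n)$ calls in expectation and $O_\varepsilon((\log\log n)^2)$ calls in the worst case.*

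Appendix B contains the proof. It shows that an audit always passes when the claims are accurate, yet no regressor can make audits pass often. These two facts control a small fractional moment of the error in the corrections. Trimming converts that control into a bound on the mean squared error.

Averaging over $(x,y)$ gives the ratio $4+\varepsilon$, which can be restated as follows.

**Corollary 2 ($\mathcal H$-consistency bound).** *If $\mathcal H$ is complete, then for every $h\in\mathcal H$ and every distribution,*

$$\mathbb E\big[(\hat p(x,y)-p(x,y))^2\big]\le(4+\varepsilon)\big(\mathcal E(h)-\mathcal E^*(\mathcal H)+\mathcal M(\mathcal H)\big).$$

## 4 Optimality and benefits of randomization

**Theorem 3 (Optimality of the ratio).** *Suppose that a reduction admits a zero-regret regressor for every distribution, as every single-stage reduction does. Then its ratio is at least $4(1-1/n)^2$, whatever its cost.*

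When $n$ is a power of two, PECOC attains this value with $n-1$ calls (Beygelzimer et al., 2009a). For large $n$, Theorem 1 thus loses essentially nothing against reductions with unlimited computation.

**Theorem 4 (Necessity of randomization).** *Consider a reduction with ratio $C\ge1$, and let $G=\lceil4\sqrt C\rceil$. Suppose that either*

1. *the encoder is deterministic, possibly multi-stage, and emits at most $T$ examples; or*
2. *the encoder is single-stage, possibly randomized, and the decoder is deterministic and makes at most $T$ calls.*

*Then $T\ge \log n/(4G^2\log G)$.*

Both proofs are in Appendix C. By Theorem 4, the total number of calls in Theorem 1 is exponentially smaller than that of any deterministic reduction with constant ratio, however many stages it uses.

## 5 Finite sample guarantees

The encoder maps an i.i.d. sample of size $m$ from $\mathcal D$ to an i.i.d. sample of size $m$ from $\mathcal D'$, so regression guarantees apply unchanged. Let $\mathcal H$ be complete, let $\hat h$ minimize the empirical squared loss over $\mathcal H$, and let $\mathfrak R_m$ be the Rademacher complexity of the loss class. With probability at least $1-\eta$, the standard bound (Mohri et al., 2018) gives

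$$\operatorname{reg}(\hat h)\le\Delta_m:=4\mathfrak R_m+2\sqrt{\frac{\ln(2/\eta)}{2m}}+\mathcal M(\mathcal H).$$

On this event, Theorem 1 bounds the mean squared error of $\hat p(x,\psi(x))$ by $(4+\varepsilon)\Delta_m$, simultaneously for every predictor $\psi:\mathcal X\to\mathcal Y$.

One regressor therefore supplies a rejector for every predictor $\psi$ and every abstention cost $c$: abstain when $\hat p(x,\psi(x))\le1-c$. A wrong decision costs $|p(x,\psi(x))-(1-c)|$, which is then at most the estimation error. By Jensen's inequality, the excess abstention loss over the best rejector for $\psi$ is at most $\sqrt{(4+\varepsilon)\Delta_m}$.

## 6 Conclusion

An extra label of known mass yields a single-stage reduction whose ratio is arbitrarily close to optimal, with logarithmic time and doubly logarithmically many calls. The constants hidden in the cost are very large, so the result is not a practical algorithm. As with any reduction, the guarantee is relative to the regret attained on the induced problem. We do not know whether a constant number of calls suffices in logarithmic time.

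## Appendix A. Related work

The closest results are the trees and output codes discussed in Section 1. Hsu et al. (2009) reduce the number of regressors by compressed sensing, with an error term that depends on sparsity. Medini et al. (2019) hash labels into buckets, which leaves a collision error even when the base predictors are perfect. The shells in (1) remove that error.

Several ingredients are borrowed. Reading a probability from its odds against a known reference is also the principle of noise-contrastive estimation (Gutmann and Hyvärinen, 2010). Its weakness at large odds motivated the telescoping method of Rhodes et al. (2020). Nested random linear hashes appear in Valiant and Vazirani (1986).

The two base calls are a form of self-correction (Blum et al., 1993), and concealing the target of a query is standard for locally decodable codes (Katz and Trevisan, 2000). Decoders that may give up on detecting corruption occur in relaxed local decoding (Ben-Sasson et al., 2006). Locating a false claim by bisection comes from refereed games (Feige and Kilian, 1997). The counting step in Theorem 4 follows the probabilistic proof of Hansel's (1964) lemma.

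## Appendix B. Proofs for the score-based reduction

Fix $x$, $y$ and $h$, and omit $x$ from the notation. Write

$$r=r_h(x),\qquad \rho=r/\kappa,\qquad \delta(a)=h(a)-\mu(a),\qquad \theta=1/256.$$

For a set index, let $P(a)=p(S(a))$ and $d(a)=P(a)/u(a)$. The symbol $\mathbb E_\tau$ denotes expectation over a uniformly random index of type $\tau$.

We assume $b\ge b_0$, where $b_0\ge64$ is an absolute constant large enough for the inequalities marked "for $i\ge b_0$". Every level satisfies $b\le i<j\le33i/32$.

### B.1 Claims and Queries

**Lemma 5.** *For every type $\tau$ of depth $j$,*

$$\mu=\frac d{1+d},\qquad \mathbb E_\tau[d]=1,\qquad \mathbb E_\tau\big[(1+d)\delta^2\big]\le2j^3\rho.\tag{2}$$

*Moreover, if $u(a)\le\lambda\le1$, then*

$$\big|\min\{\lambda,\hat P(a)\}-\min\{\lambda,P(a)\}\big|\le\frac{4\lambda^2}{u(a)}\,|\delta(a)|.\tag{3}$$

*Proof.* Condition on the type and the matrix. Each label belongs to $S(a)$ for exactly $2^ju(a)$ strings $s$. Hence the string of $a$ is emitted with target $1$ with probability $\frac12 2^{-j}d(a)$, and with target $0$ with probability $\frac12 2^{-j}$. This gives the first two identities. It also shows that the type contributes $\frac{\kappa}{2j^3}\mathbb E_\tau[(1+d)\delta^2]$ to $r$, which gives the inequality.

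For (3), consider the map $v\mapsto\min\{\lambda,uv/(1-v)\}$. It sends $h(a)$ and $\mu(a)$ to the two quantities being compared. Until it reaches $\lambda$, its derivative is $u/(1-v)^2\le(u+\lambda)^2/u\le4\lambda^2/u$. After that it is constant. ∎

**Lemma 6.** *In one run, the following hold.*

1. *$\mathbb E[p(B_i\setminus\{y\})]\le2^{-i}$.*
2. *The law of $a_{i,j}$ has density at most $2^j$ with respect to the uniform law on its type.*
3. *For fixed $k\le l$, the laws of $g^l_k$ and $\bar g^l_k$ have density at most $2$ with respect to the uniform law on cells of depth $k$. Also, $S(g^l_l)=B_{l-1}\setminus B_l$.*

*Proof.* Let $z\ne y$, and let $q$ be the last nonzero coordinate of $z+y$. Then $M_q(z+y)=1$, while the bits $M_k(z+y)$ for $k<q$ are independent and uniform. So $z\in B_i$ has probability $0$ or $2^{-i}$, which proves the first statement.

The second holds because $M_{\le j}$ is uniform and there are $2^j$ strings.

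For the third, fix $\sigma$. The map $M_{\le l}\mapsto M^l$ is a bijection of the upper triangular $l\times L$ matrices with unit diagonal. Thus $M^l$ is uniform and independent of $\sigma$. Given $M^l$, the string $s^l$ is uniform on one half of $\mathbb F_2^l$, so the density is at most $2$. Truncating, or flipping a bit, preserves this bound. Finally, $M^lz=s^l$ holds exactly when $M_l(z+y)=1$ and $M_k(z+y)=0$ for all $k<l$. ∎

### B.2 Properties of the Audit

We regard the audit of each level as a function of $(M,\sigma)$, whether or not the run performs it. For a level $(i,j)$, let $\Xi$ be the maximum of $|\hat P(a)-P(a)|$ over the shells $a_{i',j'}$ with $i\le i'<j'\le j$ and the cells $g^l_k,\bar g^l_k$ with $k\le l\le j$. There are at most $3j^2$ such indices.

**Lemma 7.** *For every regressor and every level $(i,j)$:*

1. *the audit passes with probability at most $4j^{-4}$;*
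2. *if $\hat P(a_{i,j})>2^{-7i/8}$ and $\Xi\le2^{-2j}$, the audit passes.*

*Proof.* For the first statement, fix $l$ and $k$. Hold the matrix and the first $k$ bits of the string fixed, and sum $\Pi_{l,k}$ over the $2^K$ values of the next $K$ bits. The sum is $1$, because the two possible factors at each depth add up to $1$. Hence the product has mean $2^{-K}$ for a uniform cell of depth $l$, and Lemma 6 gives $\mathbb E[\Pi_{l,k}]\le2^{1-K}$.

By Markov's inequality, $\Pi_{l,k}$ reaches the passing threshold with probability at most $4\cdot2^{-K/16}\le4j^{-6}$. A union bound over at most $j^2$ pairs $(l,k)$ accounts for the adaptive choice of the pair.

For the second statement, let $\xi=2^{-2j}$. A bisection step splits a shell of true mass $P$ into two shells, and it retains true mass at least $P/2-2\xi$. There are at most $\log(2j)$ steps. Since $S(g^l_l)$ is the final shell, for $i\ge b_0$ we have

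$$\hat P(g^l_l)\ge\frac{2^{-7i/8}}{2j}-6\xi>2^{K-15i/16}\ge2^{K-15l/16}.$$

The middle inequality uses that $2^K$ is polynomial in $j$. So $l$ is dense, and step 2 returns some $k$.

The cells are nested. Hence, for $k\le q\le k+K$,

$$\hat P(g^l_q)\ge\hat P(g^l_{k+K})-2\xi\ge2^{K-j}-2\xi\ge3\cdot2^{-j}.$$

For $q>k$, the sets named by $g^l_q$ and $\bar g^l_q$ partition the set named by $g^l_{q-1}$. Therefore

$$\hat P(g^l_q)+\hat P(\bar g^l_q)\le\hat P(g^l_{q-1})+3\xi\le(1+2^{-j})\,\hat P(g^l_{q-1}).$$

The product now telescopes. Since $K\le j$, and $k+K$ is dense while $k$ is not,

$$\Pi_{l,k}\ge(1+2^{-j})^{-K}\,\frac{\hat P(g^l_{k+K})}{\hat P(g^l_k)}\ge\tfrac12\,2^{-15K/16}.\qquad∎$$

### B.3 Error of One Level

For a level $(i,j)$, put $\lambda=2^{-7i/8}$ and $Q=p(B_i\setminus\{y\})$. Define

$$W_{i,j}=\begin{cases}Q&\text{if }\hat P(a_{i,j})>\lambda\text{ and the audit fails},\\ |\hat P(a_{i,j})-P(a_{i,j})|&\text{otherwise.}\end{cases}$$

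This variable lies in $[0,1]$ and is defined even if the run stops before that level.

**Lemma 8.** *$\mathbb E[W_{i,j}^\theta]\le i^{-2}\rho^{\theta/2}$.*

*Proof.* Write $W=W_{i,j}$ and $F=\{Q>2^{-31i/32}\}$. We split the probability space into three events.

**The Case Where $F$ Holds.** Lemma 6 and Markov's inequality give $\Pr(F)\le2^{-i/32}$.

Every index in the definition of $\Xi$ has $u\ge2^{-j}$. By (3) with threshold $1$, its claim has error at most $2^{j+2}|\delta|$. By Lemma 6 and (2), it also satisfies $\mathbb E[\delta^2]\le2^{j+1}j^3\rho$. Summing over the indices yields

$$\mathbb E[\Xi^2]\le96\,j^5\,2^{3j}\rho.$$

Next, $W\le2^{2j}\Xi$ always holds. In the first case of the definition of $W$, Lemma 7 forces $\Xi>2^{-2j}$. In the second, $W\le\Xi$. Thus, for $i\ge b_0$,

$$\mathbb E[W^2]\le96\,j^5\,2^{7j}\rho\le2^{8i}\rho.$$

Hölder's inequality gives

$$\mathbb E[W^\theta1_F]\le(2^{8i}\rho)^{\theta/2}\,2^{-(i/32)(1-\theta/2)}\le2^{-i/65}\rho^{\theta/2}.\tag{4}$$

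**The Case Where $F$ Fails and a Large Claim Passes.** Call this event $F'$. On $F'$, some $l\in(i,j]$ satisfies $\hat P(g^l_l)>2^{K-15l/16}$. Since $l\le33i/32$, we also have

$$P(g^l_l)\le Q\le2^{-31i/32}\le2^{-15l/16},\qquad u(g^l_l)\le2^{-15l/16}.$$

So $\hat P\ge2P+u$ at this cell. This implies $1-h\le\frac1{2(1+d)}$, whereas $1-\mu=\frac1{1+d}$. Hence $2(1+d)|\delta|\ge1$ at $g^l_l$.

For a fixed $l$, let $\tau$ be the type of $g^l_l$. By Lemma 6, Cauchy–Schwarz and (2), the last inequality has probability at most

$$4\,\mathbb E_\tau\big[(1+d)|\delta|\big]\le4\sqrt{\mathbb E_\tau[1+d]\;\mathbb E_\tau[(1+d)\delta^2]}\le8\,l^{3/2}\sqrt\rho.$$

Sum over $l$ and combine with the first part of Lemma 7. Using $W\le1$ and $\min\{\alpha,\beta\}\le\alpha^\theta\beta^{1-\theta}$, we obtain

$$\mathbb E[W^\theta1_{F'}]\le\min\{8j^{5/2}\sqrt\rho,\ 4j^{-4}\}\le8j^{-3}\rho^{\theta/2}.\tag{5}$$

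**The Remaining Case.** Call this event $F''$, and let $a=a_{i,j}$. Here $P(a)\le Q\le\lambda/2$. If $\hat P(a)\le\lambda$, then $W=|\hat P(a)-P(a)|$. Otherwise the audit fails, and $W=Q\le\lambda-P(a)$. In both situations, (3) and $u(a)\ge2^{-i-1}$ give

$$W\le\big|\min\{\lambda,\hat P(a)\}-P(a)\big|\le8\cdot2^{-3i/4}|\delta(a)|.$$

We have $\mathbb E[\delta(a)^2]\le2^{j+1}j^3\rho$ and $j\le33i/32$. By Jensen's inequality,

$$\mathbb E[W^\theta1_{F''}]\le\big(128\,j^3\,2^{-15i/32}\rho\big)^{\theta/2}.\tag{6}$$

For $i\ge b_0$, the bounds (4), (5) and (6) sum to at most $i^{-2}\rho^{\theta/2}$. ∎

### B.4 Proof of the Regret and Cost Bounds (Theorem 1)

**One run.** Let $U=\delta(M_{\le b},f^1)-\delta(M_{\le b},f^0)$ be the error in estimating $p(B_b)$. Given $M$, the equal mixture of the laws of $f^0$ and $f^1$ is uniform. The encoder emits a base index with probability at least $1-2\kappa$. Therefore

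$$\mathbb E[U^2]\le4\,\mathbb E\big[\delta(M_{\le b},f)^2\big]\le\frac{4r}{1-2\kappa}.\tag{7}$$

Let $Z$ be the sum of $W_{i,j}$ over all levels. If the run abstains at level $(i,j)$, the omitted terms of (1) sum to $p(B_i\setminus\{y\})=W_{i,j}$. So in every case

$$|V-p(y)|\le|U|+Z.$$

By Lemma 8 and the subadditivity of $v\mapsto v^\theta$,

$$\mathbb E[Z^\theta]\le\rho^{\theta/2}\sum_{i\ge b}i^{-2}\le\frac2b\,\rho^{1/512}.$$

**Trimming.** Index the runs by $\nu$, and let $Z^*$ be the $512$th largest of $Z_1,\dots,Z_N$. Since $512\,\theta=2$,

$$(Z^*)^2\le\sum_{|I|=512}\ \prod_{\nu\in I}Z_\nu^\theta.$$

The runs are independent, so

$$\mathbb E[(Z^*)^2]\le(2N/b)^{512}\rho.\tag{8}$$

All but at most $511$ runs satisfy $|V_\nu-p(y)|\le|U_\nu|+Z^*$. For $1\le q\le N-1024$, at least $q$ of the $512+q$ largest values of $V_\nu-p(y)$ come from such runs. Hence the $(512+q)$th largest value is at most $Z^*$ plus the $q$th largest $|U_\nu|$. Sum over $q$, and repeat the argument for $p(y)-V_\nu$. Since clipping cannot increase the error,

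$$|\hat p(y)-p(y)|\le\frac1{N-1024}\sum_{\nu=1}^N|U_\nu|+Z^*.\tag{9}$$

Choose a positive rational $\kappa\le\varepsilon/100$. Then choose $N>1024$ with $N/(N-1024)\le1+\kappa$, and finally $b\ge b_0$ with $(2N/b)^{512}\le\kappa^3$. Minkowski's inequality and (7)–(9) give

$$\sqrt{\mathbb E[(\hat p(y)-p(y))^2]}\le\Big(\frac{2(1+\kappa)}{\sqrt{1-2\kappa}}+\kappa\Big)\sqrt r\le(2+6\kappa)\sqrt r\le\sqrt{(4+\varepsilon)\,r}.$$

**Calls.** Outside the audits, a run makes two base calls and one call per level, which is $O(\log L)$ in all. An audit at level $(i,j)$ makes $O(\log j)$ calls. This gives the worst-case bound $O(\log^2L)$.

A run performs at most one failing audit. By Lemma 7, the expected number of calls in passing audits is $\sum_jO(j^{-4}\log j)=O(1)$. The expected total is therefore $O(\log L)$.

**Time.** Each row of $M$ occupies one word, so drawing $M$ and computing $My$ take time $O(L)$. The table $f$ has constant size. An audit builds one pair $(M^l,s^l)$ in time $O(j)$, and the depths $j$ of the levels sum to $O(L)$. Every queried set index is a prefix of a stored matrix together with $O(1)$ words. So the encoder and each run take time $O_\varepsilon(L)$. Since $N$ and $b$ depend only on $\varepsilon$, the theorem follows. ∎

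## Appendix C. Proofs of the lower bounds

In both proofs, $\mathcal X$ is a single point and $\mathcal D_y$ is the point mass at the label $y$.

### C.1 Proof of the Optimality of the Ratio (Theorem 3)

Let $h$ have zero regret for the uniform distribution on $\mathcal Y$. If the ratio $C$ is finite, then decoding with $h$ returns $\hat p(y)=1/n$ almost surely for every $y$.

On the distribution induced by uniform labels, the squared loss of $h$ equals $\mathbb E[\operatorname{Var}(t\mid a)]\le1/4$. With $h$ fixed, that distribution is the average of the distributions induced by the $\mathcal D_y$. So for some $y$, the loss of $h$ under $\mathcal D_y$ is at most $1/4$, and hence so is its regret. The decoder's squared error under $\mathcal D_y$ is $(1-1/n)^2$. Thus $C\ge4(1-1/n)^2$. ∎

### C.2 Proof of the Necessity of Randomization (Theorem 4)

Let $T'=4G^2T$, and suppose that $n>G^{T'}$. Associate with each label $y$ a set $H_y$ of at most $T'$ indices. In case 1, take all indices that $y$ emits. In case 2, take the indices that have probability at least $1/T'$ under the distribution induced by $\mathcal D_y$.

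Draw the values $h(a)$ independently and uniformly from the grid $\{(q-\frac12)/G:1\le q\le G\}$. Say that $h$ *fits* $y$ if, for every $a\in H_y$, the value $h(a)$ is the grid point nearest to the mean target of $y$ at $a$, with ties broken by a fixed rule.

Reveal the values of $h$ in the order of the indices. Membership of $a$ in $H_y$ and the required grid point are both determined before $h(a)$ is revealed. Hence the product

$$\prod_{a\in H_y}G\cdot1\{h(a)\text{ is the required point}\}$$

has mean $1$. It is at most $G^{T'}$ and vanishes unless $h$ fits $y$. So $h$ fits $y$ with probability at least $G^{-T'}$. The expected number of fitted labels exceeds $1$, and we may fix an $h$ that fits two labels $y\ne z$.

Consider the distributions $\mathcal D_y$ and $\frac12(\mathcal D_y+\mathcal D_z)$. In case 1, the regret of $h$ under each is at most $1/(4G^2)$.

In case 2, define a regressor for each of the two distributions as follows. Keep $h$ at the indices that the decoder reads on input $y$, and use the true regression function elsewhere. The decoder's output on $y$ is unchanged. By convexity of the square, the regret is at most $1/(4G^2)+T/T'=1/(2G^2)$.

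In both cases, $\hat p(y)$ has the same law under the two distributions, and the ratio bound gives

$$\mathbb E[(\hat p(y)-1)^2]\le\frac C{2G^2},\qquad \tfrac12\,\mathbb E\big[(\hat p(y)-\tfrac12)^2\big]\le\frac C{2G^2}.$$

The triangle inequality in $L^2$ then yields $\frac12\le(1+2^{-1/2})\sqrt C/G<\frac12$, a contradiction. Therefore $n\le G^{4G^2T}$. ∎
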